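# Sharp Size Bounds for Linear and Second-Order Cone Formulations of Condition Number Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lu and Pong showed that the condition number can be minimized over a convex set of $n\times n$ matrices by a convex program with two matrix inequalities of order $n$. In this paper we ask whether these inequalities can be replaced, even approximately, by simpler constraints that do not depend on the feasible set. We consider systems that accept only positive semidefinite matrices and accept every matrix with eigenvalues in $[1-\delta,1+\delta]$. We show that, up to a constant factor, such a system needs at least $\exp(cn\delta^2)$ linear or second-order cone constraints, whatever auxiliary variables it uses. For $\delta\le1/2$ this is sharp, apart from the value of $c$ and a polynomial factor. If matrix inequalities of order $k$ are also allowed, the bound becomes $k^{-1}\exp(cn\delta^2/k)$. For fixed $\delta$, the best previously published exponent that we know of is of order $n^{1/3}$. The proof rests on a signed measure on Gaussian space that is nonnegative on product sets up to an exponentially small error, independent of the dimension.

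**Key words:** condition number, extension complexity, linear programming, second-order cone programming, semidefinite programming

**AMS subject classification:** 90C22, 90C05, 52A27, 15A12

## 1 Introduction

Lu and Pong [14] studied the problem

$$\kappa^*=\inf\{\kappa(X): X\in\mathcal S^n_+\cap\Omega\}, \tag{1}$$

where $\kappa(X)=\lambda_{\max}(X)/\lambda_{\min}(X)$ and $\mathcal S^n_+$ is the positive semidefinite cone. The set $\Omega$ is closed and convex, contains a positive definite matrix, and does not contain $0$. They proved that

$$\kappa^*=\min\{s:\ X\in\mathrm{cl\,cone}(\Omega),\ I\preceq X\preceq sI\}. \tag{2}$$

When $\Omega$ is a polytope or a box, the two matrix inequalities are the only nonlinear constraints in (2). In their treatment of diagonal preconditioners, Lu and Pong trade one matrix inequality for second-order cone constraints [14, Corollary 5.4]. Such constraints in turn have very small linear approximations [3]. It is thus natural to ask whether (2) can be improved to a linear program (LP) or a second-order cone program (SOCP) of moderate size, if a loss of accuracy is allowed.

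We will demand very little of the substitute. For $0<\delta\le1$, let

$$\mathcal B_\delta=\{X:\ (1-\delta)I\preceq X\preceq(1+\delta)I\}.$$

We look for a set $P$, described by few constraints in any number of auxiliary variables, such that

$$\mathcal B_\delta\subseteq P\subseteq\mathcal S^n_+. \tag{3}$$

Such a set only has to tell condition numbers at most $(1+\delta)/(1-\delta)$ from indefiniteness. Equivalently, $(P-I)/\delta$ approximates the unit ball of the spectral norm within the factor $1/\delta$.

The cone $\mathcal S^n_+$ has no exact description by second-order cones when $n\ge 3$ [9], nor by matrix inequalities of order less than $n$ [1]. Braun, Fiorini, Pokutta and Steurer [5] constructed a spectrahedron with no small approximate LP. The work closest to ours is that of Fawzi [10] on the set $D=\{Z\succeq0:\mathrm{tr}\,Z=1\}$. He proved that a polytope between $D$ and a fixed contraction of $D$ needs $\exp(c\sqrt n)$ inequalities. He also proved that a polytope containing $D$, with at most twice its Gaussian width, needs $\exp(cn^{1/3})$ inequalities. Song and Parrilo [16] extended both bounds to matrix inequalities of order $k$.

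The first of these bounds does not apply to (3). A contraction of $D$ about $I/n$ still contains matrices with condition number of order $n$, which $P$ is free to reject. The width bounds do apply, by polarity, and give the exponent $n^{1/3}$ for fixed $\delta$ and $k$.

In this paper we show that for $\delta\le1/2$ the least number of linear or second-order cone constraints describing a set as in (3) is

$$\exp\big(\Theta(n\delta^2)\big),$$

up to a polynomial factor. In particular, polynomial size is possible if and only if $\delta=O(\sqrt{(\log n)/n})$. The lower bound persists if $P$ accepts only an $e^{-n}$ fraction of the Gaussian perturbations of $I$ of size about $\delta$. It also raises the exponent in Fawzi's width theorem from $n^{1/3}$ to $n$.

Our proof follows a known plan: we exhibit a linear functional that is negative on the slack matrix and almost nonnegative on every nonnegative matrix of rank one (see [15]). The functional is in the spirit of the pseudo-densities of [8, 12] and of pseudo-calibration [2, 7]. What is new is the proof of its near nonnegativity. This is an induction based on a nonlinear decomposition along the heat flow (Lemma 3.2) and on Grothendieck's inequality.

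Section 2 fixes notation and collects the facts that we cite. In Section 3 we construct the functional, and in Section 4 we derive the lower bound and apply it to problem (1). Section 5 gives formulations of matching size, and Section 6 contains some concluding remarks.

## 2 Notations and preliminaries

The space $\mathcal S^n$ of symmetric matrices carries the trace inner product. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ denotes the spectral norm. The tensor of all $j$th partial derivatives of $f$ is $\nabla^jf$. We write $f\otimes g$ for the function $(x,Y)\mapsto f(x)g(Y)$. For vector-valued $f$ and $g$, we write $\langle f,g\rangle$ for $(x,Y)\mapsto\langle f(x),g(Y)\rangle$.

On any Euclidean space, with $Z$ a standard Gaussian vector, the heat semigroup is

$$H_sf(x)=\mathbb E f(x+\sqrt s\,Z),\qquad s\ge0.$$

Throughout, $G$ is a standard Gaussian vector in $\mathcal S^n$, that is, the symmetric part of a matrix with independent $N(0,1)$ entries. We set

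$$X_\delta=I+\frac{\delta}{4\sqrt n}\,G .$$

**Proposition 2.1** *We have the following estimates.*

*i) If $f$ is a Borel function of polynomial growth, $s>0$ and $j\ge0$, then $\|\nabla^jH_sf\|^2\le j!\,s^{-j}H_s(f^2)$ pointwise.*

*ii) If $d$ is 1-Lipschitz, then $\mathrm{Var}\,d(Z)\le1$ and $\mathbb P(d(Z)\le\mathbb E d(Z)-t)\le e^{-t^2/2}$ for $t\ge0$.*

*iii) $\mathbb E\|G\|_{\rm op}\le2\sqrt n$ and $\mathbb P(X_\delta\notin\mathcal B_\delta)\le e^{-2n}$.*

Statement (i) is Bessel's inequality. Indeed, for a multi-index $\nu$ with $|\nu|=j$,

$$\partial^\nu H_sf(x)=s^{-j/2}\,\mathbb E[f(x+\sqrt sZ)\,\mathrm{He}_\nu(Z)].$$

The Hermite polynomials $\mathrm{He}_\nu$ are orthogonal with squared norms $\nu!$, and $\partial^\nu$ occurs $j!/\nu!$ times in $\nabla^j$. For (ii) see [4, Chapters 3 and 5], and for (iii) see [17, Section 7.3].

**Proposition 2.2** *The following facts are known.*

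*i) (Grothendieck's inequality, with Krivine's bound $K_G<2$ [13].) For finitely many vectors $p_a,q_b$ in a Euclidean unit ball, the matrix $(\frac12\langle p_a,q_b\rangle)$ is a convex combination of matrices $(\sigma_a\sigma'_b)$ with $\sigma_a,\sigma'_b\in\{-1,1\}$.*

*ii) ([17, Section 4.2].) The unit sphere of $\Re^l$ has a $\gamma$-net with at most $(1+2/\gamma)^l$ points.*

*iii) ([3].) Some polytope lying between the unit ball of $\Re^n$ and $5/4$ times that ball is a projection of a polyhedron with $O(n)$ inequalities.*

We call a cone *$k$-simple* if it is $\mathcal S^l_+$ with $l\le k$, or a second-order cone of any dimension. A set $P$ has an *$(r,k)$-lift* if

$$P=\{\pi(z):\ z\in\Re^N,\ \mathcal A_i(z)\in K_i,\ i=1,\dots,r\}$$

for some $N$, some affine maps $\pi,\mathcal A_i$ and some $k$-simple cones $K_i$. Linear equations can be eliminated and are not counted. Thus the case $k=1$ covers every LP and SOCP with $r$ inequality or cone constraints.

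We will use the factorization principle of Yannakakis [18] and Gouveia, Parrilo and Thomas [11] in the following form.

**Proposition 2.3** *Let $P\neq\emptyset$ have an $(r,k)$-lift, and put $K_0=\Re_+$. Then there are vectors $\alpha_i(\ell),\beta_i(X)\in K_i$ such that*

$$\ell(X)=\sum_{i=0}^r\langle\alpha_i(\ell),\beta_i(X)\rangle$$

*for all $X\in P$ and all affine functions $\ell$ that are nonnegative on $P$.*

**Proof.** Let $\mathcal Z$ be the set of feasible $z$, and take $\bar z$ in its relative interior. Let $F_i$ be the face of $K_i$ that has $\mathcal A_i(\bar z)$ in its relative interior. Then $\mathcal A_i(\mathcal Z)\subseteq F_i$. Hence $\mathcal Z$ is described within its affine hull by the constraints $\mathcal A_i(z)\in F_i$, and these satisfy the Slater condition in the spans of the $F_i$.

Each $F_i$ is self-dual in its span. Conic duality therefore gives $\alpha_0\ge0$ and $\alpha_i\in F_i$ with $\ell(\pi(z))=\alpha_0+\sum_{i=1}^r\langle\alpha_i,\mathcal A_i(z)\rangle$ on $\mathcal Z$. For each $X\in P$, fix $z\in\mathcal Z$ with $\pi(z)=X$, and set $\beta_0(X)=1$ and $\beta_i(X)=\mathcal A_i(z)$. ∎

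## 3 A signed measure that is almost nonnegative on products

In this section we fix an integer $M\ge1$ and put $\eta=1/1280$. Let $y_l$ be the coordinates of $Y\in\mathcal S^n$ in an orthonormal basis $(E_l)$. On $\Re^n\times\mathcal S^n$, consider the third-order operator

$$\mathcal T=\sum_l\langle E_l,\nabla_x^2\rangle\frac{\partial}{\partial y_l}.$$

It has constant coefficients and satisfies $\mathcal T^p(f\otimes g)=\langle\nabla^{2p}f,\nabla^pg\rangle$. For integers $0\le m\le M$ and $i,j\ge0$, define

$$\Lambda_m^{i,j}(F)=\big[(1-\eta\mathcal T)^m(H_{M+i}\otimes H_{M+j})F\big](0,0). \tag{4}$$

This functional integrates $F$ against a polynomial times a Gaussian density. It is therefore defined on Borel functions of polynomial growth and is continuous under uniform convergence. Moreover, $\Lambda_m^{i,j}(1)=1$.

We first bound it as a bilinear form.

**Lemma 3.1** *Let $f$ and $g$ be Borel functions of polynomial growth with values in the same Euclidean space. Then*

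$$|\Lambda_m^{i,j}(\langle f,g\rangle)|\le2\,\big(\mathbb E\|f(\sqrt{M+i}\,Z)\|^2\big)^{1/2}\big(\mathbb E\|g(\sqrt{M+j}\,G)\|^2\big)^{1/2}.$$

**Proof.** By the Cauchy–Schwarz inequality over coordinates, we may assume that $f$ and $g$ are scalar. We may also normalize both expectations to be 1. Expanding (4) and using Proposition 2.1 (i), we obtain

$$|\Lambda_m^{i,j}(f\otimes g)|\le\sum_{p=0}^m\binom mp\eta^p\,\frac{\sqrt{(2p)!}}{M^p}\,\frac{\sqrt{p!}}{M^{p/2}}.$$

For $p\le m\le M$ we have $\binom mp\le M^p/p!$, $\sqrt{(2p)!}\le2^pp!$ and $p!\le M^p$. Hence the sum is at most $\sum_p(2\eta)^p\le2$. ∎

The derivatives of a smoothed nonnegative function need not be bounded by a constant multiple of that function. The next lemma provides a substitute. It splits the function along the heat flow in two ways, so that the pieces of one splitting dominate the derivatives of the pieces of the other.

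**Lemma 3.2** *Let $f$ be a Borel function on a Euclidean space with $0\le f\le1$. There exist nonnegative smooth functions $h_a,w_a$, $a\ge1$, bounded together with each of their derivatives, such that:*

*i) $w_a\le8\cdot4^{-a}$, $\ \|\nabla h_a\|\le16w_a$ and $\|\nabla^2h_a\|\le40w_a$ pointwise;*

*ii) for every $i\ge0$, the functions*

$$\bar h_i=\sum_{a=1}^iH_{i-a}h_a,\qquad\bar w_i=\sum_{a=1}^iH_{i-a}w_a$$

*both lie between $H_if-2\cdot4^{-i}$ and $H_if$.*

**Proof.** Put $f_0=h_0=f$, and for $a\ge1$ define

$$u_a=H_1f_{a-1},\qquad h_a=4^{a-1}u_a^2,\qquad f_a=u_a-h_a,\qquad w_a=\tfrac12H_1h_{a-1}.$$

If $0\le u\le\theta$, then $0\le u-u^2/\theta\le\theta/4$. By induction, $0\le f_a\le4^{-a}$ and $0\le h_a\le u_a\le4^{1-a}$. This gives the bound on $w_a$. The functions $h_a$ and $w_a$ are smooth, and their derivatives are bounded by Proposition 2.1 (i).

The same proposition shows that $u_a^2$, $\|\nabla u_a\|^2$ and $\frac12\|\nabla^2u_a\|^2$ are each at most $H_1(f_{a-1}^2)$. The product rule then yields

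$$\|\nabla h_a\|\le2\cdot4^{a-1}H_1(f_{a-1}^2),\qquad\|\nabla^2h_a\|\le(2+2\sqrt2)\,4^{a-1}H_1(f_{a-1}^2).$$

We have $4^{a-1}f_{a-1}^2\le4h_{a-1}$. For $a\ge2$ this follows from $f_{a-1}\le u_{a-1}$, and for $a=1$ from $f^2\le f$. Thus $4^{a-1}H_1(f_{a-1}^2)\le8w_a$, and statement (i) follows.

Statement (ii) is trivial for $i=0$. For $i\ge1$, iterating $H_1f_{a-1}=h_a+f_a$ gives $H_if=\bar h_i+f_i$. Consequently,

$$2\bar w_i=H_if+\bar h_i-h_i=2H_if-u_i.$$

It remains to recall that $0\le f_i\le4^{-i}$ and $0\le u_i/2\le2\cdot4^{-i}$. ∎

We can now prove the main property of the functional. For $x\ne0$, write $\hat x=x/\|x\|$, and let $\hat 0$ be any unit vector.

**Theorem 3.3** *Let $\Lambda=\Lambda_M^{9M,9M}$. For every $n$:*

*i) $\Lambda(f\otimes g)\ge-2^{-M}$ for all Borel functions $f,g$ with values in $[0,1]$;*

*ii) $\Lambda(\hat x^TY\hat x)=-(n-1)/12800$.*

**Proof.** Let $V_m(i,j)$ be the supremum of $-\Lambda_m^{i,j}(f\otimes g)$ over all Borel $f,g$ with values in $[0,1]$. We claim that

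$$V_m(i,j)\le2^{7m}(2^{-i}+2^{-j})\qquad(0\le m\le M,\ \ i,j\ge0). \tag{5}$$

Statement (i) follows by taking $m=M$ and $i=j=9M$.

For $m=0$ the functional is a probability measure, so $V_0=0$. Suppose that (5) holds for some $m<M$. Apply Lemma 3.2 to $f$ and to $g$, and mark the functions obtained from $g$ with primes. Write $\Delta=\Lambda_{m+1}^{0,0}-\Lambda_m^{0,0}$. By the semigroup property,

$$\Lambda_{m+1}^{i,j}(f\otimes g)=\Lambda_m^{0,0}(H_if\otimes H_jg)+\Delta(H_if\otimes H_jg).$$

We replace $H_if\otimes H_jg$ by $\bar w_i\otimes\bar w'_j$ in the first term and by $\bar h_i\otimes\bar h'_j$ in the second. All the factors take values in $[0,1]$. By Lemmas 3.1 and 3.2 (ii), each of the three functionals involved changes by at most $4(4^{-i}+4^{-j})$. Since $\mathcal T$ commutes with the heat semigroups, we get

$$\Lambda_{m+1}^{i,j}(f\otimes g)\ge\sum_{a=1}^i\sum_{b=1}^j\Lambda_m^{i-a,\,j-b}(F_{ab})-12(4^{-i}+4^{-j}), \tag{6}$$

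where

$$F_{ab}=w_a\otimes w'_b-\eta\,\langle\nabla^2h_a,\nabla h'_b\rangle .$$

Set $p=-\nabla^2h_a/(40w_a)$ and $q=\nabla h'_b/(16w'_b)$, with the value $0$ where the denominator vanishes. By Lemma 3.2 (i), both maps take values in the unit ball of $\mathcal S^n$. Since $640\eta=1/2$,

$$F_{ab}=(w_a\otimes w'_b)\big(1+\tfrac12\langle p,q\rangle\big).$$

Approximate $p$ and $q$ uniformly by Borel maps with finitely many values in the unit ball. For such maps, Proposition 2.2 (i) expresses $1+\frac12\langle p,q\rangle$ as a convex combination of functions of the form

$$1+\sigma\otimes\sigma'=2\cdot\mathbf 1_{\sigma=1}\otimes\mathbf 1_{\sigma'=1}+2\cdot\mathbf 1_{\sigma=-1}\otimes\mathbf 1_{\sigma'=-1}.$$

Multiplying by $w_a\otimes w'_b$ and passing to the limit, we conclude that

$$\Lambda_m^{i-a,\,j-b}(F_{ab})\ge-4\,(\sup w_a)(\sup w'_b)\,V_m(i-a,j-b)\ge-256\cdot4^{-a-b}\,V_m(i-a,j-b).$$

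We insert this and (5) into (6), and use $\sum_{a\ge1}2^{-a}=1$ and $\sum_{b\ge1}4^{-b}=1/3$. The result is

$$V_{m+1}(i,j)\le\Big(\frac{256}3\,2^{7m}+12\Big)(2^{-i}+2^{-j})\le2^{7(m+1)}(2^{-i}+2^{-j}),$$

which proves (5).

For statement (ii), put $s=10M$ and $\Phi=H_s(\hat x\hat x^T)$. Smoothing $\hat x^TY\hat x$ in both variables gives $\langle\Phi(x),Y\rangle$. This function vanishes at the origin and is annihilated by $\mathcal T^2$. Hence only the term linear in $\mathcal T$ contributes to (4), and it equals

$$-\eta M\sum_{a,b}\partial_a\partial_b\Phi_{ab}(0)=-\frac{\eta M}s\,\mathbb E\langle\hat Z\hat Z^T,ZZ^T-I\rangle=-\frac{\eta(n-1)}{10}.$$

This completes the proof. ∎

## 4 Lower bounds on the size of formulations

In this section we apply Theorem 3.3 to the function $u^TXu$, where $u$ is a unit vector. For $0<\delta\le1$ and $k\ge1$, put

$$N_k(n,\delta)=\frac1{140k}\exp\Big(\frac{c\,n\delta^2}k\Big),\qquad c=10^{-13}.$$

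We first pass to finite sets, which avoids any question of measurability of a factorization.

**Proposition 4.1** *Suppose that $M=\lfloor10^{-12}n\delta^2\rfloor\ge1$, and put $\epsilon=2^{-M}$. Let $\mathcal X\subseteq\mathcal S^n$ be a Borel set with $\mathbb P(X_\delta\in\mathcal X)\ge e^{-n}$. Then there are a finite set $\mathcal U$ of unit vectors, a finite set $\mathcal X_0\subseteq\mathcal X\cap\mathcal B_\delta$, and a linear functional $W$ on functions on $\mathcal U\times\mathcal X_0$ such that:*

*i) $W(f\otimes g)\ge-\epsilon\,(\max f)(\max g)$ whenever $f,g\ge0$;*

*ii) $|W(\langle f,g\rangle)|\le2\,(\max\|f\|)(\max\|g\|)$ for vector-valued $f,g$;*

*iii) $W(u^TXu)\le-1$.*

**Proof.** Note that $n\ge10^{12}$. Put $s=10M$ and $\theta=\delta/(4\sqrt{ns})$, so that $I+\theta\sqrt s\,G=X_\delta$. By Theorem 3.3 (ii) and the choice of $M$,

$$\Lambda\big(\hat x^T(I+\theta Y)\hat x\big)=1-\frac{\delta(n-1)}{51200\sqrt{10nM}}\le-5. \tag{7}$$

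Let $C$ be the set of values of $G$ for which $X_\delta\in\mathcal X\cap\mathcal B_\delta$. By Proposition 2.1 (iii), it has probability at least $e^{-n}-e^{-2n}\ge e^{-n-1}$. Proposition 2.1 (ii), applied to $d=\mathrm{dist}(G,C)$ with $t=\mathbb Ed$, gives $(\mathbb Ed)^2\le2n+2$. Hence $\mathbb Ed^2\le2n+3<4n$.

Take nearest points in a sufficiently long initial segment of a dense sequence in $C$. This gives a Borel map $\xi:\mathcal S^n\to\mathcal X\cap\mathcal B_\delta$ with finite range $\mathcal X_0$ such that

$$\mathbb E\|\xi(\sqrt s\,G)-X_\delta\|^2\le\frac{\delta^2}{16n}\cdot4n\le\frac14.$$

Since $\|\hat x\hat x^T\|=1$, Lemma 3.1 and (7) imply that $\Lambda(\hat x^T\xi(Y)\hat x)\le-4$.

Next, choose a Borel map $\upsilon(x)$ with finite range $\mathcal U$ in the unit sphere, uniformly so close to $\hat x$ that $\Lambda(\upsilon(x)^T\xi(Y)\upsilon(x))\le-1$. Define $W(S)=\Lambda\big(S(\upsilon(x),\xi(Y))\big)$. Then (iii) holds. Statements (i) and (ii) follow from Theorem 3.3 (i) and Lemma 3.1. ∎

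We next show that a single cone can make only a very small negative contribution. The idea of rescaling a factorization to bound its factors is due to Briët, Dadush and Pokutta [6].

**Lemma 4.2** *Let $W$ be as in Proposition 4.1. Suppose that $S(u,X)=\langle\alpha(u),\beta(X)\rangle\le2$ on $\mathcal U\times\mathcal X_0$, where $\alpha$ and $\beta$ take values in a cone $K$.*

*i) If $K=\mathcal S^l_+$ with $l\le k$, then $W(S)\ge-26k\,\epsilon^{1/(k+1)}$.*

*ii) If $K$ is a second-order cone of any dimension, then $W(S)\ge-124\,\epsilon^{1/6}$.*

**Proof.** We begin with (i), and may assume that $S\neq0$. Compress all the matrices to the sum of the ranges of the $\alpha(u)$. The convex hull of the $\alpha(u)$ then contains a positive definite matrix. Let $A$ maximize the determinant over this hull, and replace $\alpha,\beta$ by $A^{-1/2}\alpha A^{-1/2}$ and $A^{1/2}\beta A^{1/2}$. These operations do not change $S$, and the maximizer is now $I$. Its optimality gives $\mathrm{tr}\,\alpha(u)\le k$. Its membership in the hull gives $\mathrm{tr}\,\beta(X)\le2$.

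Put $\gamma=3\epsilon^{1/(k+1)}$. If $\gamma>1$, the bound $|W(S)|\le4k$ from Proposition 4.1 (ii) suffices. Otherwise, take a $\gamma$-net $\mathcal N$ of the unit sphere with at most $(3/\gamma)^k$ points. In a spectral decomposition of $\alpha(u)$, move each eigenvector to a nearest point of $\mathcal N$. This gives

$$\tilde\alpha(u)=\sum_{v\in\mathcal N}f_v(u)\,vv^T,\qquad0\le f_v\le k,\qquad\|\alpha(u)-\tilde\alpha(u)\|\le2k\gamma.$$

We have $0\le v^T\beta v\le2$ and $\|\beta\|\le2$. By Proposition 4.1 (i) and (ii),

$$W(S)\ge-2k(3/\gamma)^k\epsilon-8k\gamma=-26k\,\epsilon^{1/(k+1)}.$$

We turn to (ii), where $K=\{(t,y):t\ge\|y\|\}$. If the convex hull of the $\alpha(u)$ misses the interior of $K$, it lies on a ray. Then $S$ is a product of two nonnegative functions, and $W(S)\ge-2\epsilon$.

Otherwise, maximize $t^2-\|y\|^2$ over the hull. Move the maximizer to $(1,0)$ by a positive multiple of a Lorentz transformation, and apply the inverse adjoint map to $\beta$. As in (i), optimality and membership in the hull give

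$$\alpha=\alpha_0\,(1,p),\qquad\beta=\beta_0\,(1,q),\qquad0\le\alpha_0\le1,\quad0\le\beta_0\le2,\quad\|p\|,\|q\|\le1.$$

With $z=\frac12\|p+q\|^2$, we have

$$S=\alpha_0\beta_0z+\tfrac12\alpha_0\beta_0(1-\|p\|^2)+\tfrac12\alpha_0\beta_0(1-\|q\|^2). \tag{8}$$

Each of the last two terms contributes at least $-\epsilon$ to $W(S)$.

To treat the first term, put $\gamma=\epsilon^{1/6}$ and use the Gaussian characteristic function:

$$1-e^{-\gamma z}=2\,\mathbb E\sin^2\Big(\tfrac{\sqrt\gamma}2\langle Z,p\rangle+\tfrac{\sqrt\gamma}2\langle Z,q\rangle\Big).$$

By the addition formula, the sine is the inner product of two planar vectors, one depending on $p$ and one on $q$. Thus, for fixed $Z$, the function $\alpha_0\beta_0\sin^2(\cdot)$ satisfies the hypotheses of (i) with $k=2$. It follows that

$$W\big(\alpha_0\beta_0(1-e^{-\gamma z})\big)\ge-104\,\epsilon^{1/3}.$$

In addition, $2z$ is the inner product of $(\|p\|^2,1,\sqrt2p)$ and $(1,\|q\|^2,\sqrt2q)$, which have norms at most 2. Taking tensor powers in Proposition 4.1 (ii), we get $|W(\alpha_0\beta_0z^j)|\le4\cdot2^j$. Since

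$$\gamma z=(1-e^{-\gamma z})+\sum_{j\ge2}\frac{(-\gamma z)^j}{j!},$$

we obtain

$$W(\alpha_0\beta_0z)\ge-104\,\epsilon^{1/3}/\gamma-4(e^2-3)\gamma\ge-122\,\epsilon^{1/6}.$$

Together with (8), this proves (ii). ∎

We now arrive at the main result.

**Theorem 4.3** *Let $0<\delta\le1$.*

*i) Let $\mathcal X$ be a Borel set with $\mathbb P(X_\delta\in\mathcal X)\ge e^{-n}$. Suppose that*

$$u^TXu=\sum_{i=1}^r\langle\alpha_i(u),\beta_i(X)\rangle\qquad\text{for all unit vectors }u\text{ and all }X\in\mathcal X, \tag{9}$$

*where $\alpha_i$ and $\beta_i$ take values in a $k$-simple cone $K_i$. Then $r\ge N_k(n,\delta)$.*

*ii) Let $P\subseteq\mathcal S^n_+$ have an $(r,k)$-lift. If $\mathcal B_\delta\subseteq P$, or more generally if $\mathbb P(X_\delta\in P)\ge e^{-n}$, then*

$$r+1\ge\frac1{140k}\exp\Big(\frac{c\,n\delta^2}{k}\Big).$$

**Proof.** If $n\delta^2<10^{12}$, then $N_k(n,\delta)<1\le r$ in (i), and there is nothing to prove. Otherwise, let $M$ and $W$ be as in Proposition 4.1. On $\mathcal U\times\mathcal X_0$, the terms of (9) are nonnegative and their sum is at most $1+\delta\le2$. Hence Lemma 4.2 applies to each of them, and

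$$-1\ge W(u^TXu)\ge-124\,k\,r\,2^{-M/(6k)}.$$

Statement (i) follows, because $M\ge10^{-12}n\delta^2-1$, $(\ln2)/6>1/10$ and $124\cdot2^{1/6}<140$.

For (ii), Proposition 2.1 (iii) shows that $\mathcal B_\delta\subseteq P$ implies $\mathbb P(X_\delta\in P)\ge e^{-n}$. The set $P$ is semialgebraic, hence Borel. The functions $X\mapsto u^TXu$ are nonnegative on $P$, so Proposition 2.3 gives a factorization (9) on $P$ with $r+1$ terms. Now apply (i). ∎

We give two applications. The first concerns problem (1). Suppose that the constraint $I\preceq X\preceq sI$ in (2) is replaced by $(X,s)\in F$, where $F\subseteq\mathcal S^n\times\Re$ does not depend on $\Omega$. The resulting optimal value is

$$v_F(\Omega)=\inf\{s:\ X\in\mathrm{cl\,cone}(\Omega),\ (X,s)\in F\}.$$

The set $F$ may be an inner approximation, an outer approximation, or neither.

**Corollary 4.4** *Let $n\ge2$ and $0<\delta<1$, and let $F$ have an $(r,k)$-lift. Suppose that there are finite numbers $\sigma$ and $\Gamma$, possibly depending on $n$, such that*

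$$\kappa^*\le\frac{1+\delta}{1-\delta}\ \Rightarrow\ v_F(\Omega)<\sigma,\qquad\qquad\kappa^*>\Gamma\ \Rightarrow\ v_F(\Omega)>\sigma \tag{10}$$

*for every $\Omega$ consisting of one positive definite matrix. Then $r+2\ge N_k(n,\delta)$.*

**Proof.** The convex set $P=\{X:(X,s)\in F\text{ for some }s\le\sigma\}$ has an $(r+1,k)$-lift. By the second implication in (10), $0\notin P$, and every positive definite $X\in P$ satisfies $\lambda_{\max}(X)\le\Gamma\lambda_{\min}(X)$. The positive definite members of $P$ therefore form a subset that is both open and closed in $P$.

By the first implication, $P$ contains a positive multiple of every matrix in $\mathcal B_\delta$. Since $P$ is connected, all its members are positive definite. Proposition 2.3 now gives a factorization (9) on $P$ with $r+2$ terms. Rescaling the $\beta_i$ gives one on $\mathcal B_\delta$, and Theorem 4.3 (i) applies. ∎

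The second application concerns the Gaussian width $w(R)=\mathbb E\sup_{Z\in R}\langle G,Z\rangle$ of a relaxation $R$ of $D=\{Z\succeq0:\mathrm{tr}\,Z=1\}$.

**Corollary 4.5** *Let $n\ge2$ and $t\ge1$. If $R\supseteq D$ has an $(r,k)$-lift and $w(R)\le t\sqrt n$, then $r+1\ge N_k(n,1/t)$.*

**Proof.** Put $\delta=1/t$, and let $\mathcal X$ be the closed set of all $X$ for which $\ell_X(Z)=1+\langle X-I,Z\rangle$ is nonnegative on $R$. Since $I/n\in R$, the random variable

$$\sup_{Z\in R}\langle-G,Z\rangle+\frac{\mathrm{tr}\,G}{n}$$

is nonnegative, and its mean is at most $t\sqrt n$. By Markov's inequality, it is at most $4t\sqrt n$ with probability at least $3/4$. If in addition $\mathrm{tr}\,G\ge0$, then $X_\delta\in\mathcal X$. Hence $\mathbb P(X_\delta\in\mathcal X)\ge1/4\ge e^{-n}$.

Finally, $\ell_X(uu^T)=u^TXu$ for unit vectors $u$. So Proposition 2.3, applied to $R$, gives a factorization (9) with $r+1$ terms, and Theorem 4.3 (i) applies. ∎

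**Remark.** Since $w(D)\le2\sqrt n$, the case $t=4$, $k=1$ covers the polytopes in Fawzi's width theorem [10]. It replaces the exponent $n^{1/3}$ by $n$.

## 5 Formulations of matching size

In this section we show, by a standard net argument, that the exponent $n\delta^2$ cannot be improved for $k=1$.

**Theorem 5.1** *Let $0<\delta\le1/2$. In each of the following classes there is a system, with auxiliary variables, that describes a set $P$ with $\mathcal B_\delta\subseteq P\subseteq\mathcal B_{5/6}$:*

*i) at most $n\cdot9^{1+8n\delta^2}$ second-order cone constraints;*

*ii) $O(n^2\,9^{8n\delta^2})$ linear inequalities;*

*iii) at most $n^2+n$ matrix inequalities of order at most $2+16n\delta^2$.*

**Proof.** Put $p=\min\{n,\lfloor1/(4\delta^2)\rfloor\}$. Split $\Re^n$ into $p$ coordinate subspaces $V_1,\dots,V_p$ of dimension at most $b=\lceil n/p\rceil\le1+8n\delta^2$. Write $U=X-I$. By the Cauchy–Schwarz inequality,

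$$\|U\|_{\rm op}\le\sqrt p\,\max_l\|U|_{V_l}\|_{\rm op}\le\frac1{2\delta}\max_l\|U|_{V_l}\|_{\rm op}.$$

It thus suffices to find constraints that hold on $\mathcal B_\delta$ and force $\|U|_{V_l}\|_{\rm op}\le5\delta/3$ for all $l$.

For (i), take a $\frac14$-net with at most $9^b$ points in the unit sphere of each $V_l$. Require $\|Uv\|\le\delta$ at every net point $v$. This forces $\|U|_{V_l}\|_{\rm op}\le4\delta/3$.

For (ii), require instead that $Uv/\delta$ lie in the polytope of Proposition 2.2 (iii). The bound becomes $\frac54\cdot\frac43\delta=\frac53\delta$.

For (iii), let $U_{ml}$ be the blocks of $U$. Introduce symmetric matrices $Z_{ml}$ with

$$\begin{bmatrix}I&U_{ml}\\U_{ml}^T&Z_{ml}\end{bmatrix}\succeq0\quad\forall m,l,\qquad\sum_{m=1}^pZ_{ml}\preceq\delta^2I\quad\forall l.$$

By Schur complements, these $p^2+p$ inequalities are solvable exactly when $\|U|_{V_l}\|_{\rm op}\le\delta$ for all $l$. ∎

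For any of these sets, $F=P\times\{0\}$ satisfies (10) with $\sigma=1$ and $\Gamma=11$. Hence the exponent in Corollary 4.4 is also of the right order for LP and SOCP formulations when $\delta\le1/2$.

## 6 Concluding remarks

We have determined, for $\delta\le1/2$, the order of the exponent in the size of an LP or SOCP that accepts all of $\mathcal B_\delta$ and only positive semidefinite matrices. It follows that the matrix inequalities in the reformulation (2) of Lu and Pong have no LP or SOCP substitute of size $e^{o(n)}$ that is independent of $\Omega$. This holds even if the substitute only has to distinguish $\kappa^*\le1.01$ from arbitrarily large $\kappa^*$. The result is asymptotic, and we made no attempt to optimize $c$. It does not restrict methods that generate constraints after seeing $\Omega$, such as cutting plane methods.

For matrix inequalities of growing order a gap remains. For fixed $\delta\le1/2$, Theorem 4.3 shows that a formulation with polynomially many constraints needs order at least a constant times $n/\log n$. Theorem 5.1 achieves order $2+16n\delta^2$. We do not know whether exponentially many constraints are needed for all orders up to a small multiple of $n\delta^2$.
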